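# Oblivious Equilibrium: A Short Proof of the Light-Tail Approximation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Weintraub, Benkard and Van Roy that light-tailed oblivious equilibria approximate Markov perfect equilibria in large games without entry or exit. We assume that log profits obey the chain rule and that attainable discounted profits stay bounded as the system grows. The proof bounds each period's profit error by a product of two independent random variables and takes its mean, which also yields an explicit error bound. An example shows that boundedness of profits at each fixed state would not be enough.

## 1 Introduction

In this paper we revisit the main result of Weintraub, Benkard and Van Roy [1, Theorem 4.1]. In their game many agents invest to improve their states, and each agent's profit depends on the states of all. In an oblivious equilibrium, agents optimize as though their competitors were frozen at the long run average. The theorem says that, under a light-tail condition and some regularity, the gain from tracking the competitors vanishes as their number grows.

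The details are left to a companion paper [2].¹ The argument there shows that the competitors' distribution approaches its mean in probability, in a weighted norm. It then estimates the profit error separately on the event that the distribution is near its mean and on the complement. Part of its length is due to entry and exit, which occur neither in [1] nor here. Later theorems [3, 4] allow interaction through the dynamics and concern an equilibrium of a limiting model. For finitely many states and a finite horizon there is a short comparison argument [5, Appendix A.2]. That setting avoids the difficulty of [1], where the influence of a competitor may be unbounded in its state.

Our proof rests on one inequality, (4.3). It bounds the profit error by a factor that depends only on the agent's own shocks, times a factor that depends only on the competitors. Neither factor depends on the agent's strategy, and the mean of the second is controlled by the variance of a binomial. We need no convergence in probability, no exceptional event, no truncation of the horizon and no existence of a best response.

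The ingredients have precedents. The comparison with frozen profits, the weighted norm, the Lipschitz estimate for log profits, and the idea of bounding profits by their best case come from [2]. Step 1 of our proof is the classical policy improvement argument [6], written out for completeness. Our contribution is to combine them so that one expectation replaces the limiting argument.

The regularity conditions are not listed in full in [1], so we state ours as Assumptions 4.2 and 4.3. They hold whenever log profits are Fréchet differentiable and profits are uniformly bounded. Sections 5 and 6 show that they also admit unbounded profits, and that Assumption 4.3 cannot simply be dropped.

## 2 The Stochastic Dynamic Game

Time and individual states take values in $\mathbb N=\{0,1,2,\dots\}$. An agent at state $x_t$ chooses an investment $\iota_t\in I$, where $I=\mathbb R_+$ or $I=[0,\bar\iota]$. It pays $d\iota_t$, with $d>0$, and moves to
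$$x_{t+1}=\big(x_t+w(\iota_t,\zeta_{t+1})\big)^+ .$$
The function $w$ is integer valued and nondecreasing in $\iota$. The positive part only keeps the state in $\mathbb N$. Shocks $\zeta$ are i.i.d. across agents and periods, and independent of the initial states. The discount factor is $\beta\in(0,1)$.

We consider a sequence of systems indexed by $m$. In system $m$ we follow one agent facing $n=n^{(m)}$ competitors, where $n^{(m)}\to\infty$.² Let $\mathcal S_1$ be the set of probability vectors on $\mathbb N$, and let $f_t\in\mathcal S_1$ be the empirical distribution of the competitors' states. The agent's profit $\pi_m(x_t,f_t)$ is positive and nondecreasing in $x_t$.

A strategy $\mu\in\mathcal M$ prescribes $\iota_t=\mu(x_t,f_t)$. When the agent uses $\mu'$ and its competitors use $\mu$, its value is
$$V^{(m)}(x,f\,|\,\mu',\mu)=\sum_{t\ge0}\beta^t\,E\big[\pi_m(x_t,f_t)-d\iota_t\ \big|\ x_0=x,\ f_0=f\big].$$

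## 3 Oblivious Equilibrium

A strategy is *oblivious* if it depends on the agent's own state alone. Let the competitors use an oblivious strategy $\tilde\mu$. As in [1], we take their system state to have a unique invariant distribution, and start it there. Write $\tilde f=E[f_t]$.

By linearity, $\tilde f$ is invariant for the chain of a single competitor. Since competitors move independently, $n$ independent draws from $\tilde f$ give an invariant distribution of the system, and so give the unique one. We may therefore take **the competitors' states at each date to be i.i.d. with law $\tilde f$.**

For oblivious $\mu'$, define
$$\tilde V(x\,|\,\mu',\tilde\mu)=\sum_{t\ge0}\beta^t\,E\big[\pi_m(x_t,\tilde f)-d\mu'(x_t)\ \big|\ x_0=x\big].$$
The strategy $\tilde\mu$ is an *oblivious equilibrium* if
$$\tilde V(x\,|\,\mu',\tilde\mu)\le \tilde V(x\,|\,\tilde\mu,\tilde\mu)<\infty\qquad\text{for all }x\text{ and all oblivious }\mu'. \tag{3.1}$$
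For each $m$ we fix such an equilibrium $\tilde\mu^{(m)}$, with distribution $\tilde f^{(m)}$ and value $\tilde V^{(m)}(x)$.

## 4 Asymptotic Results

The expected gain from deviating at state $x$ is
$$\Delta_m(x)=E\Big[\sup_{\mu'\in\mathcal M}V^{(m)}(x,f_0\,|\,\mu',\tilde\mu^{(m)})-V^{(m)}(x,f_0\,|\,\tilde\mu^{(m)},\tilde\mu^{(m)})\Big].$$

**Definition 4.1** ([1]). *The sequence $\tilde\mu^{(m)}$ has the asymptotic Markov equilibrium (AME) property if $\Delta_m(x)\to0$ for every $x$.*

Let $g$ satisfy $|\partial\ln\pi_m(x,f)/\partial f(y)|\le g(y)$ for all $m,x,f,y$. The maximal absolute semi-elasticity of [1] is such a function. Put $\|h\|_g=\sum_y g(y)|h(y)|$. Our first assumption is the light-tail condition of [1].

**Assumption 4.1.** *Each $g(y)$ is finite, and $\sup_m\sum_{y>z}g(y)\tilde f^{(m)}(y)\to0$ as $z\to\infty$.*

The second is smoothness. It holds, for instance, if each $\ln\pi_m(x,\cdot)$ is Fréchet differentiable in $\ell^1$.

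**Assumption 4.2.** *If $f,f'\in\mathcal S_1$ and $\|f-f'\|_g<\infty$, then $\gamma\mapsto\ln\pi_m(x,f'+\gamma(f-f'))$ is differentiable on $[0,1]$, with derivative given by the chain rule.*

The third concerns the size of profits. Using the agent's own shocks, define the *highest path*
$$\bar x_0=x,\qquad \bar x_{t+1}=\Big(\bar x_t+\sup_{\iota\in I}w(\iota,\zeta_{t+1})\Big)^+\in\mathbb N\cup\{\infty\}.$$
By induction, $x_t\le\bar x_t$ under every strategy. Let $\bar\pi_m(y)=\sup_f\pi_m(y,f)$ and $\bar\pi_m(\infty)=\sup_y\bar\pi_m(y)$, and set
$$H_m(x)=\sum_{t\ge0}\beta^t\,E[\bar\pi_m(\bar x_t)].$$
Both $\bar\pi_m$ and $H_m$ are nondecreasing on $\mathbb N\cup\{\infty\}$.

**Assumption 4.3.** *For every $x\in\mathbb N$, $\sup_mH_m(x)<\infty$.*

In [1], profits are assumed to be $\Theta(1)$, so that they stay bounded as the system grows. A bound $\pi_m\le K$ gives $H_m\le K/(1-\beta)$, and hence Assumption 4.3, with no restriction on investments or jumps. Bounds that depend on the state are treated in Sections 5 and 6.

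**Theorem 4.1.** *Under Assumptions 4.1–4.3, the sequence $\tilde\mu^{(m)}$ has the AME property. More precisely, under Assumptions 4.1 and 4.2,*
$$\varepsilon_m:=\sum_y g(y)\min\Big\{\sqrt{\tilde f^{(m)}(y)/n^{(m)}},\ 2\tilde f^{(m)}(y)\Big\}\longrightarrow0,$$
*and whenever $H_m$ is finite on $\mathbb N$,*
$$\Delta_m(x)\le2H_m(x)\,\varepsilon_m\qquad\text{for all }x\in\mathbb N. \tag{4.1}$$

*Proof.* We suppress the index $m$.

**Step 1: with frozen profits, deviating does not pay.** Let
$$U(\mu')=\sum_t\beta^tE[\pi(x_t,\tilde f)-d\iota_t\mid f_0]\in[-\infty,\infty)$$
be the value of $\mu'\in\mathcal M$ from state $x$ when profits are evaluated at $\tilde f$. Define
$$A(y,\iota)=\pi(y,\tilde f)-d\iota+\beta E\big[\tilde V\big((y+w(\iota,\zeta))^+\big)\big]-\tilde V(y).$$
Conditioning on the first move gives $A(y,\tilde\mu(y))=0$.

We have $0\le\tilde V\le H$, the lower bound because investing nothing is allowed. So $\beta^TE[\tilde V(x_T)\mid f_0]\le\beta^TE[H(\bar x_T)]$, which is a tail of the convergent series $H(x)$. Since $\zeta_{t+1}$ is independent of the past, telescoping gives
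$$U(\mu')=\tilde V(x)+\sum_t\beta^tE[A(x_t,\iota_t)\mid f_0]. \tag{4.2}$$

Apply (4.2) from $x=y$ to the oblivious strategy that invests $\iota$ at $y$ and follows $\tilde\mu$ elsewhere. The sum is then a positive multiple of $A(y,\iota)$, so (3.1) forces $A(y,\iota)\le0$. Hence (4.2) gives $U(\mu')\le\tilde V(x)=U(\tilde\mu)$ for every $\mu'\in\mathcal M$.

**Step 2: the cost of freezing profits.** By Assumption 4.2 and the mean value theorem, $|\ln\pi(y,f_t)-\ln\pi(y,\tilde f)|\le\|f_t-\tilde f\|_g$. Since $|a-b|\le\max\{a,b\}\,|\ln a-\ln b|$ for $a,b>0$,
$$|\pi(x_t,f_t)-\pi(x_t,\tilde f)|\ \le\ \bar\pi(\bar x_t)\,\|f_t-\tilde f\|_g. \tag{4.3}$$
The competitors are oblivious, so the right side does not depend on the agent's strategy and its two factors are independent. With $R=\sum_t\beta^tE[\bar\pi(\bar x_t)\|f_t-\tilde f\|_g\mid f_0]$, Step 1 gives
$$V(x,f_0\,|\,\mu',\tilde\mu)\le U(\mu')+R\le U(\tilde\mu)+R\le V(x,f_0\,|\,\tilde\mu,\tilde\mu)+2R .$$
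Take the supremum over $\mu'$ and then the mean. By independence and stationarity,
$$\Delta(x)\le2E[R]=2H(x)\,E\|f_0-\tilde f\|_g .$$

**Step 3: a binomial estimate.** The count $nf_0(y)$ is binomial with parameters $n$ and $\tilde f(y)$. So $E|f_0(y)-\tilde f(y)|$ is at most $\sqrt{\tilde f(y)/n}$ by Cauchy–Schwarz, and at most $2\tilde f(y)$ by the triangle inequality. Summing against $g$ proves (4.1). Finally, for every $z$,
$$\varepsilon_m\le\frac1{\sqrt{n^{(m)}}}\sum_{y\le z}g(y)+2\sum_{y>z}g(y)\tilde f^{(m)}(y).$$
Let $m\to\infty$ and then $z\to\infty$. Assumption 4.1 gives $\varepsilon_m\to0$, and with Assumption 4.3, (4.1) gives $\Delta_m(x)\to0$. ∎

The remaining sections concern the scope of the theorem and are not needed for its proof.

## 5 Error Bounds

Inequality (4.1) applies to each finite system. If $\pi_m\le K$, it gives $\Delta_m(x)\le2K\varepsilon_m/(1-\beta)$ uniformly in $x$. If Assumptions 4.1–4.3 hold and $\sum_yg(y)\sqrt{\tilde f^{(m)}(y)}$ is bounded in $m$, it gives $\Delta_m(x)=O(1/\sqrt{n^{(m)}})$.

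In industry models such as those of [2], investment is bounded and stronger competition does not raise profits. We can then bound the relative error with no upper bound on profits. Let $\delta_0$ be the point mass at state $0$.

**Theorem 5.1.** *Let Assumptions 4.1 and 4.2 hold. Suppose that $I=[0,\bar\iota]$ and that $\pi_m(x,f)\le\pi_m(x,\delta_0)$ for all $m,x,f$. Then there is a constant $C$ such that*
$$H_m(x)\le C\Big(\tilde V^{(m)}(x)+\frac{d\bar\iota}{1-\beta}\Big)\qquad\text{for all }m\text{ and }x\in\mathbb N. \tag{5.1}$$
*Consequently:*

1. *If $\sup_m\tilde V^{(m)}(x)<\infty$ for each $x$, the AME property holds.*
2. *If $\liminf_m\pi_m(x,\delta_0)>0$, then $\Delta_m(x)/\tilde V^{(m)}(x)\to0$.*

*Proof.* By Assumption 4.1, $C=\exp\big(g(0)+\sup_m\|\tilde f^{(m)}\|_g\big)$ is finite. The mean value estimate of Step 2 gives
$$\bar\pi_m(y)=\pi_m(y,\delta_0)\le C\pi_m(y,\tilde f^{(m)}).$$
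The highest path is the path of the oblivious strategy that always invests $\bar\iota$, at discounted cost $d\bar\iota/(1-\beta)$. Applying (3.1) to this strategy proves (5.1). Both claims now follow from (4.1). For the second, note that $\tilde V^{(m)}(x)\ge\pi_m(x,\tilde f^{(m)})\ge\pi_m(x,\delta_0)/C$. ∎

## 6 Application: Industry Dynamics

Suppose that $w\le b$ for some $b\ge0$, and that $\pi_m(x,f)\le K(1+x)^\theta$ for some $\theta>0$. Growth conditions of this kind are used in [3]. Then $H_m(x)\le K\sum_t\beta^t(1+x+bt)^\theta$, so Assumption 4.3 holds.

For example, take $n=am$, $v(x)=(1+x)^\theta$, and logit demand at a fixed price:
$$\pi_m(x,f)=\frac{m\,v(x)}{1+v(x)+n\sum_yf(y)v(y)} .$$
Here $\sup_x\pi_m(x,f)=m$, but $\pi_m(x,f)\le v(x)/a$, and we may take $g=v$. The proof of Theorem 4.1 needs profits only at those $f$ with $\|f\|_g<\infty$, where this profit is positive and obeys the chain rule. So if jumps are bounded above, every light-tailed sequence of oblivious equilibria of this model has the AME property.

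### 6.1 Boundedness at Each State Is Not Enough

One could read the $\Theta(1)$ condition of [1] as a statement about each fixed state, with no control across states. Under that reading the theorem is false, even with the conditions of Theorem 5.1.

**Proposition 6.1.** *There is a sequence of systems with $n^{(m)}=m$, bounded jumps and $\sup_{x,f}\pi_m(x,f)=O(m)$ that satisfies the standing hypotheses of Theorem 5.1, has $\pi_m(x,f)=\Theta(1)$ for every fixed $x$, uniformly in $f$, and yet has $\Delta_m(0)\to\infty$.*

*Proof.* Let $\beta=1/2$, $d=1$, $I=[0,1]$, and $m=n=2^{32j}$ for $j=1,2,\dots$. Let $\zeta$ be uniform on $[0,1]$. Set $w(\iota,\zeta)=64$ if $\zeta\le(1+\iota)/256$, and $w(\iota,\zeta)=-1$ otherwise.

*The strategy.* Consider a single agent with profit
$$h(y)=2-2^{-y}+m\mathbf 1_{\{y\ge32j\}}.$$
Rewards are bounded and the Bellman objective is affine in $\iota$, so there is an optimal stationary strategy $\tilde\mu$. Its value satisfies $W\le2m+4$. For $y\ge64j$, investing nothing from $y-1$ keeps the state at least $32j$ for $32j$ periods, so $W(y-1)\ge2+2m(1-2^{-32j})=2m$. The slope of the Bellman objective at such $y$ is therefore
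$$-1+\frac{W(y+64)-W(y-1)}{512}<0 .$$
Thus $\tilde\mu(y)=0$ for $y\ge64j$.

Under $\tilde\mu$ the state is an irreducible aperiodic chain. It is dominated by the highest path, a reflected random walk with negative drift whose invariant law $\nu$ does not depend on $m$. So it has an invariant law $\tilde f$ stochastically dominated by $\nu$, and $0<\nu(0)\le\tilde f(0)\le255/256$.

*The profits.* Put $u=u(f)=\sum_{y\ge1}(\tilde f(y)-f(y))$ and $\varphi(u)=\sqrt{u^2+1/m}-1/\sqrt m$. Define
$$\pi_m(y,f)=e^{u}\Big(h(y)+m\,\varphi(u)\,\mathbf 1_{\{y\ge64(j+1)\}}\Big).$$
This is positive, increasing in $y$, smooth in $f$, and $O(m)$. For fixed $y$ it lies in $[1/e,2e]$ once $32j>y$. Since $\pi_m(\cdot,\tilde f)=h$, the strategy $\tilde\mu$ is an oblivious equilibrium.

As $|\varphi'|\le1$, the derivative of $\ln\pi_m$ in $u$ lies in $[0,2]$. Hence $\delta_0$ maximizes profit, and we may take $g\equiv2$. Domination by $\nu$ then gives Assumption 4.1.

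*The deviation.* Start at $0$ and always invest $1$. Compared with $\tilde\mu$, this never lowers profit and adds at most $2$ to the discounted cost. With probability $2^{-8(j+1)}$,
$$\zeta_1,\dots,\zeta_j\le\tfrac1{256}<\zeta_{j+1}\le\tfrac2{256}.$$
On this event, which is independent of the competitors, the deviator is at $64(j+1)$ at time $j+1$, whereas $\tilde\mu$ leads to $64j-1$. Therefore
$$\Delta_m(0)\ge2^{-9(j+1)}e^{-1}\,m\,E[\varphi(u(f_0))]-2 .$$
The variable $m\,u(f_0)=m(f_0(0)-\tilde f(0))$ is a centered binomial whose success probability stays away from $0$ and $1$. By the central limit theorem, $P(\sqrt m\,|u(f_0)|\ge1)$ is bounded away from $0$ for large $m$. Hence $E[\varphi(u(f_0))]\ge c/\sqrt m$ for some $c>0$. It follows that $\Delta_m(0)\ge c'2^{7j}-2$ for some $c'>0$ and all large $j$. ∎

## 7 Conclusions and Future Research

Under smoothness and bounded attainable profits, the approximation theorem of [1] follows from policy improvement, the product inequality (4.3), and the variance of a binomial. The light-tail condition serves only to make the explicit series $\varepsilon_m$ tend to zero.

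The argument depends on competitors not reacting to the deviating agent. We have not treated entry and exit, or dynamics that depend on the competitors' states. In the second case the two factors of (4.3) need not be independent, and it would be useful to find an equally short proof.

## Footnotes

¹ The descriptions of the proof and hypotheses of [2], and of the growth conditions of [3], are from recollection and have not been checked against those texts. No proof here relies on them.

² This follows Definition 4.1 of [1], where the competitors' state is drawn from the invariant distribution of the $n$-agent system. To count $n-1$ competitors in both value functions, replace $n$ by $n-1$ throughout. Our $\pi_m(x,f)$ is written $\pi_m(x,f,n^{(m)})$ in [1], where $n^{(m)}=am$.
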